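# A BRANCHING VISCOSITY INERTIAL TSENG METHOD FOR PSEUDOMONOTONE VARIATIONAL INEQUALITIES WITH COMPACT-VALUED FIXED POINT CONSTRAINTS AND NO ENDPOINT CONDITION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mewomo, Ogunsola and Alakoya proved that a viscosity inertial Tseng method converges strongly to a common solution of a Lipschitz pseudomonotone variational inequality and the fixed point problems of finitely many demicontractive multivalued mappings $S_i$. Their theorem needs the endpoint condition $S_ip=\{p\}$, which forces the solution set to be convex. We remove this condition for mappings with compact values, keeping their other hypotheses. Our method follows finitely many runs of their iteration and compares the points produced. It converges strongly to the solution of the viscosity variational inequality whenever that inequality is solvable. A variant converges strongly to a common solution without this proviso. For finite-valued mappings, the number of runs may grow arbitrarily slowly. Two examples mark the limits for deterministic methods that evaluate the mappings pointwise. For closed bounded convex values in infinite dimensions, no such method converges to a solution on every instance, even weakly. For quasi-nonexpansive mappings with at most $N\ge2$ values and a fixed point in a given ball, the worst-case number of evaluations needed to reach residual $\varepsilon$ is $N^{\Theta(\varepsilon^{-2})}$.

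**Keywords.** Demicontractive multivalued mapping; Endpoint condition; Oracle complexity; Strong convergence; Tseng's method.

**2020 Mathematics Subject Classification.** 47H04, 47J25, 65K15.

## 1. Introduction

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $A:H\to H$ is an operator. The *variational inequality problem* asks for $p\in C$ with

$$\langle Ap,x-p\rangle\ge0\qquad\forall x\in C. \tag{1.1}$$

Its solution set is written $VI(C,A)$. For monotone Lipschitz operators, Korpelevich [1] solved (1.1) with two projections per iteration. Tseng [2] needed only one:

$$y_n=P_C(x_n-\lambda Ax_n),\qquad x_{n+1}=y_n-\lambda(Ay_n-Ax_n).$$

Given multivalued mappings $S_1,\dots,S_m$ with fixed point sets $F(S_i)=\{p:p\in S_ip\}$, we look for a point of

$$\Omega=VI(C,A)\cap\bigcap_{i=1}^mF(S_i).$$

Inertial Tseng methods for common solution problems of this kind were given by Cai, Dong and Peng [3] and by Uzor, Alakoya and Mewomo [4]. For multivalued demicontractive mappings, Mewomo, Ogunsola and Alakoya [5] combined Tseng's step with Polyak's inertia [6] and the viscosity step of Marino and Xu [7]:

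$$\begin{cases}w_n=x_n+\delta_n(x_n-x_{n-1}),\\ y_n=P_C(w_n-\lambda_nAw_n),\\ z_n=y_n-\lambda_n(Ay_n-Aw_n),\\ u_n=\beta_{n,0}z_n+\sum_{i=1}^m\beta_{n,i}v_{n,i},\quad v_{n,i}\in S_iz_n,\\ x_{n+1}=\alpha_n\gamma f(w_n)+(I-\alpha_nG)u_n.\end{cases}\tag{1.2}$$

Here $f$ is a contraction and $G$ is strongly positive. By [5, Theorem 4.1], $\{x_n\}$ converges strongly to the solution of

$$\hat x\in\Omega,\qquad\langle(G-\gamma f)\hat x,q-\hat x\rangle\ge0\quad\forall q\in\Omega. \tag{1.3}$$

That theorem assumes the *endpoint condition*: $S_ip=\{p\}$ at every common fixed point $p$. Later work on adaptive projection methods, such as [8, 9], weakens the hypotheses on $A$. Our concern is the endpoint condition.

The condition cannot just be deleted. Take $H=\mathbb R$, $C=[1,\infty)$, $A=0$, $m=1$ and $S_1x=\{0,3\}$, so that $\Omega=\{3\}$. Let $G=I$, $f=0$, $\delta_n=0$, $\beta_{n,0}=1/2$ and $x_1=0$, and let $v_{n,1}$ be the point of $S_1z_n$ nearest to $z_n$. Then $z_n=1$ for all $n$, and $x_n\to1/2$.

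The difficulty is an old one. Pietramala [10] showed that anchored approximations of a multivalued nonexpansive mapping need not converge. Sastry and Babu [11] and Panyanak [12] selected the value nearest to a given fixed point, which must then be known in advance; see also the correction by Song and Wang [13]. Shahzad and Zegeye [14] imposed nonexpansiveness on the mapping that sends $x$ to the points of $Sx$ nearest to $x$. That mapping satisfies the endpoint condition, so the fixed point set is again convex. Dao and Tam [15] allow nonconvex fixed point sets, for finite unions of averaged operators, and prove local convergence. We know of no earlier globally and strongly convergent method for compact-valued demicontractive mappings without the endpoint condition or a substitute for it.

We keep the other hypotheses of [5] and let each $S_i$ *either* have compact values *or* satisfy the endpoint condition. In finite dimensions this is no restriction. The set $\Omega$ may now be nonconvex and disconnected. Our results are as follows.

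(i) For (1.2) itself, if (1.3) has a solution $\hat x$, the endpoint condition is needed only at $\hat x$ (Theorem 4.1). This contains [5, Theorem 4.1].

(ii) A branching version of (1.2) converges strongly to $\hat x$ whenever (1.3) is solvable. If $G-\gamma f$ is the gradient of a function $J$, it approaches the set of global minimizers of $J$ on $\Omega$ in norm (Theorem 4.2).

(iii) If the mappings have at most $N$ values, the first $n$ stages can be run with $O(n\log n)$ iterations of (1.2) (Corollary 4.1).

(iv) A second algorithm converges strongly to a point of $\Omega$ whenever $\Omega\neq\emptyset$ (Theorem 4.3).

(v) For deterministic methods that evaluate the mappings pointwise, compactness cannot be replaced by weak compactness and convexity (Theorem 6.1), and an exponential worst-case cost cannot be avoided (Theorem 6.2).

Several ideas are borrowed. Selecting values near a fixed point comes from [11], although we use it only in the proofs. Enumerating all outcomes of a dimension-free number of guesses was used for clustering by Bădoiu, Har-Peled and Indyk [16]. The proof of Theorem 4.3 is a finite injury argument, as in computability theory, and Section 6 uses resisting oracles in the sense of Nemirovsky and Yudin [17].

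Section 2 collects known facts. The algorithms are stated in Section 3 and analyzed in Section 4. Section 5 gives applications, Section 6 gives the limiting examples, and Section 7 concludes.

## 2. Preliminaries

We write $\rightharpoonup$ for weak convergence and $d(x,K)$ for the distance from $x$ to $K$. The nonempty closed bounded subsets of $H$ form the family $CB(H)$, with the Hausdorff metric

$$\mathcal H(K,K')=\max\Big\{\sup_{x\in K}d(x,K'),\ \sup_{x\in K'}d(x,K)\Big\}.$$

A mapping $S:H\to CB(H)$ is *nonexpansive* if $\mathcal H(Sx,Sy)\le\|x-y\|$ for all $x,y$. It is *$k$-demicontractive*, where $0\le k<1$, if $F(S)\ne\emptyset$ and

$$\mathcal H(Sx,Sp)^2\le\|x-p\|^2+k\,d(x,Sx)^2\qquad\forall x\in H,\ p\in F(S). \tag{2.1}$$

For $k=0$ it is called *quasi-nonexpansive*. We say that $I-S$ is *demiclosed at zero* if $x_n\rightharpoonup x$ and $d(x_n,Sx_n)\to0$ imply $x\in Sx$. The operator $A$ is *pseudomonotone* if $\langle Ay,x-y\rangle\ge0$ implies $\langle Ax,x-y\rangle\ge0$ for all $x,y\in H$.

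For nonnegative weights $\beta_i$ with sum one, expanding the inner products gives

$$\Big\|\sum_i\beta_ix_i\Big\|^2=\sum_i\beta_i\|x_i\|^2-\sum_{i<j}\beta_i\beta_j\|x_i-x_j\|^2. \tag{2.2}$$

**Lemma 2.1** ([18]). *Let $a_n\ge0$ satisfy $a_{n+1}\le(1-t_n)a_n+t_ns_n$ with $t_n\in(0,1)$ for all large $n$. If $\sum t_n=\infty$ and $\limsup s_n\le0$, then $a_n\to0$.*

**Lemma 2.2** ([19]). *Let $A$ be continuous and pseudomonotone. A point $p\in C$ lies in $VI(C,A)$ if and only if $\langle Ax,x-p\rangle\ge0$ for all $x\in C$. In particular, $VI(C,A)$ is closed and convex.*

**Lemma 2.3** ([20]). *If $S:H\to CB(H)$ is nonexpansive with compact values, then $I-S$ is demiclosed at zero.*

**Lemma 2.4** ([21]). *If $K\subset H$ is nonempty and closed, the points having exactly one nearest point in $K$ form a residual subset of $H$.*

## 3. The Algorithms

Let $S_1,\dots,S_m:H\to CB(H)$ be $k$-demicontractive, with each $I-S_i$ demiclosed at zero. Let $G$ be bounded and linear with $\langle Gx,x\rangle\ge\hat\gamma\|x\|^2$. Let $f$ be a contraction with constant $\rho\in(0,1)$, and let $0<\gamma<\hat\gamma/\rho$. Then

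$$\Phi=G-\gamma f$$

is Lipschitz continuous and strongly monotone with modulus $\mu=\hat\gamma-\gamma\rho>0$. So (1.3) has at most one solution.

The first six assumptions are those of [5], with an extra alternative in (A3).

(A1) $\Omega\ne\emptyset$.

(A2) $A$ is pseudomonotone and $L$-Lipschitz continuous. The constant $L>0$ need not be known.

(A3) Either $A$ is monotone, or $\|Az\|\le\liminf\|Ax_n\|$ whenever $x_n\in C$ and $x_n\rightharpoonup z$.

(A4) $\alpha_n\in(0,1)$, $\alpha_n\to0$, $\sum\alpha_n=\infty$, $\varepsilon_n>0$ and $\varepsilon_n/\alpha_n\to0$.

(A5) $\beta_{n,i}\ge0$, $\sum_{i=0}^m\beta_{n,i}=1$, and $\liminf_n(\beta_{n,0}-k)\beta_{n,i}>0$ for $1\le i\le m$.

(A6) $\phi_n\ge0$ and $\sum\phi_n<\infty$.

The next assumption replaces the endpoint condition, and the last one fixes the depth of branching.

(A7) For each $i$, either $S_i$ has compact values, or $S_ip=\{p\}$ for all $p\in\Omega$.

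(A8) $\{b_n\}$ is a nondecreasing sequence of nonnegative integers, and either (a) $b_n=2n$, or (b) $b_n\to\infty$ and every $p\in\Omega$ is an isolated point of each $S_ip$.

Choice (a) is always available, so (A8) does not restrict the problem. By Lemma 2.2 and demiclosedness, $\Omega$ is weakly sequentially closed.

**Runs.** Fix $x_0,x_1\in H$, $\delta\ge0$, $\lambda_1>0$ and $\phi\in(0,1)$. A *run* is a sequence generated by (1.2), for some choice of the points $v_{n,i}$, with

$$\delta_n=\min\Big\{\frac{\varepsilon_n}{\|x_n-x_{n-1}\|},\delta\Big\},\qquad\lambda_{n+1}=\min\Big\{\frac{\phi\|w_n-y_n\|}{\|Aw_n-Ay_n\|},\lambda_n+\phi_n\Big\}. \tag{3.1}$$

A fraction with zero denominator is read as $+\infty$. Thus $\|w_n-x_n\|\le\varepsilon_n$. The *squared residual* of the run at $w_n$ is

$$D_n=\|w_n-y_n\|^2+\sum_{i=1}^m\|z_n-v_{n,i}\|^2.$$

**Lists.** For $z\in H$ and $\varepsilon>0$, fix a finite nonempty set $V_i(z,\varepsilon)\subset S_iz$. If $S_i$ satisfies the second alternative of (A7), any single point will do. Otherwise we require every point of $S_iz$ to be within $\varepsilon$ of $V_i(z,\varepsilon)$, which compactness permits. In each list, fix one point nearest to $z$ and call it the *default*.

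**Comparison.** If $\Phi=\nabla J$ for a differentiable function $J$, put $\Psi(x,q)=J(x)-J(q)$. Otherwise put $\Psi(x,q)=\langle\Phi(\frac{x+q}2),x-q\rangle$. In both cases strong monotonicity gives

$$-\Psi(q,x)=\Psi(x,q)\le\langle\Phi x,x-q\rangle-\frac\mu2\|x-q\|^2. \tag{3.2}$$

Finally, set $\eta_n=\frac1n\big(1+\sum_{j=n}^{2n-1}\alpha_j\big)$. By (A4), $\eta_n\to0$.

---

**Algorithm 1.** At stage $n\ge1$:

*Step 1.* Let $\mathcal R_n$ be the finite set of runs in which $v_{j,i}\in V_i(z_j,\varepsilon_j)$ for all $i,j$, and $v_{j,i}$ is the default whenever $j>b_n$. Compute the first $2n-1$ iterations of these runs.

*Step 2.* Let $Q_n$ be the set of all points $w_j$ of these runs with $n\le j<2n$ and $D_j\le\eta_n$.

*Step 3.* If $Q_n=\emptyset$, output $\xi_n=x_1$. Otherwise output

$$\xi_n\in\operatorname*{argmin}_{x\in Q_n}\ \max_{q\in Q_n}\Psi(x,q).$$

---

**Remark 3.1.** Suppose that $S_ip=\{p\}$ for all $i$ and all $p\in\Omega$. With one-point lists there is a single run, which is the method of [5]. Moreover, $\Omega$ is then the set of $p\in VI(C,A)$ such that

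$$\|v-p\|^2\le\|z-p\|^2+k\|z-v\|^2\qquad\text{for all }i,\ z\in H,\ v\in S_iz.$$

One inclusion follows from (2.1), and the other by taking $z=p$. These inequalities are affine in $p$. Hence $\Omega$ is closed and convex, and (1.3) is solvable.

For nonconvex $\Omega$, (1.3) may have no solution, and $J$ may have several minimizers on $\Omega$. The second algorithm produces a single limit in every case. For $a\in H$, let $\xi_n(a)$ be the output of Algorithm 1 with $G=I$, $\gamma=1$, $f\equiv a$ and $J=\frac12\|\cdot-a\|^2$, with ties broken in a fixed way. Put $d_n(a)=\|\xi_n(a)-a\|$.

---

**Algorithm 2.** Fix $a_0\in H$, $\theta>0$, and an enumeration of the pairs $(l,t)$ of positive integers. At stage $n$, build a chain $a_0,a_1,\dots$ afresh, as follows.

Given $a_j$ with $j<n$, say that $(l,t)$ *passes* if $a'=\xi_l(a_j)$ satisfies $d_s(a')\le2^{-j-1}\theta$ for all $s$ with $t\le s\le n$, and also

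$$\begin{cases}\|a'-a_0\|\le d_s(a_0)+\theta\ \text{ for all }s\text{ with }t\le s\le n,&\text{if }j=0,\\ \|a'-a_j\|\le2^{1-j}\theta,&\text{if }j\ge1.\end{cases}$$

If one of the first $n$ pairs passes, take the first that does and put $a_{j+1}=a'$. Otherwise end the chain. Output the last point $\zeta_n$ of the chain.

---

Each stage of either algorithm uses finitely many evaluations of the data.

## 4. Convergence Analysis

Assumptions (A1)–(A6) are in force throughout this section. The first two lemmas adapt [5, Lemmas 4.1–4.3]. We prove them because we need them across different runs and without the endpoint condition.

**Lemma 4.1.** *Put $\lambda_*=\min\{\lambda_1,\phi/L\}$ and $\lambda^*=\lambda_1+\sum\phi_n$. In every run, $\{\lambda_n\}$ lies in $[\lambda_*,\lambda^*]$ and converges. For $p\in VI(C,A)$,*

$$\|z_n-p\|^2\le\|w_n-p\|^2-\Big(1-\phi^2\frac{\lambda_n^2}{\lambda_{n+1}^2}\Big)\|w_n-y_n\|^2. \tag{4.1}$$

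*Proof.* The bounds follow from (3.1) by induction. The sequence $\lambda_n-\sum_{j<n}\phi_j$ is nonincreasing and bounded, so $\{\lambda_n\}$ converges. Expanding the square gives

$$\begin{aligned}\|z_n-p\|^2={}&\|w_n-p\|^2-\|w_n-y_n\|^2+\lambda_n^2\|Ay_n-Aw_n\|^2\\&+2\langle y_n-w_n+\lambda_nAw_n,y_n-p\rangle-2\lambda_n\langle Ay_n,y_n-p\rangle.\end{aligned}$$

The last two terms are nonpositive, by the projection inequality and by pseudomonotonicity respectively. Also $\lambda_{n+1}\|Ay_n-Aw_n\|\le\phi\|y_n-w_n\|$ by (3.1). This proves (4.1). □

**Lemma 4.2.** *For each $l$, let $w^l$ be a point $w_n$ of some run, with squared residual $D^l$. The run and the index $n$ may depend on $l$. If $w^l\rightharpoonup w$ and $D^l\to0$, then $w\in\Omega$.*

*Proof.* Let $y^l,z^l,\lambda^l$ be the associated quantities. We have $y^l-w^l\to0$ and $\|z^l-y^l\|\le\lambda^*L\|y^l-w^l\|\to0$. So $w\in C$ and $z^l\rightharpoonup w$. Since $d(z^l,S_iz^l)\to0$, we get $w\in F(S_i)$ for all $i$.

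Fix $x\in C$. The projection inequality gives $\lambda^l\langle Aw^l,x-y^l\rangle\ge\langle w^l-y^l,x-y^l\rangle$. As $\lambda^l\ge\lambda_*$ and $Ay^l-Aw^l\to0$,

$$t_l:=\max\{0,-\langle Ay^l,x-y^l\rangle\}\to0.$$

If $A$ is monotone, then $\langle Ax,x-y^l\rangle\ge-t_l$, and so $\langle Ax,x-w\rangle\ge0$.

In the other case of (A3) we may suppose $Aw\ne0$, since otherwise $w\in VI(C,A)$ already. Then $\liminf\|Ay^l\|>0$, and $x^l=x+t_lAy^l/\|Ay^l\|^2$ tends to $x$. Since $\langle Ay^l,x^l-y^l\rangle\ge0$, we have $\langle Ax^l,x^l-y^l\rangle\ge0$. In the limit, again $\langle Ax,x-w\rangle\ge0$. Lemma 2.2 finishes the proof. □

We call a run *directed to* $p\in\Omega$ if, for all $n$ and $i$,

$$\|v_{n,i}-p\|\le\big(\|z_n-p\|^2+k\|z_n-v_{n,i}\|^2\big)^{1/2}+\varepsilon_n. \tag{4.2}$$

**Lemma 4.3.** *Let $p\in\Omega$. If $S_ip=\{p\}$, every choice of $v_{n,i}\in S_iz_n$ satisfies (4.2). Under (A7), for every $i$ and every value of $z_n$, some choice of $v_{n,i}\in V_i(z_n,\varepsilon_n)$ satisfies (4.2).*

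*Proof.* By (2.1), every $v\in S_iz_n$ satisfies

$$\mathcal H(S_iz_n,S_ip)\le\big(\|z_n-p\|^2+k\|z_n-v\|^2\big)^{1/2}. \tag{4.3}$$

If $S_ip=\{p\}$, the left side is at least $\|v-p\|$. Otherwise, under (A7), the list contains a point $v$ with $\|v-p\|\le d(p,S_iz_n)+\varepsilon_n$. Since $p\in S_ip$, we have $d(p,S_iz_n)\le\mathcal H(S_iz_n,S_ip)$, and (4.3) applies. □

**Lemma 4.4.** *In a run directed to $p\in\Omega$, the sequence $\{x_n\}$ is bounded. There are $c>0$ and $\sigma_n\to0$ such that, for all large $n$,*

$$\|x_{n+1}-p\|^2\le\|x_n-p\|^2-2cD_n-2\alpha_n\langle\Phi x_n,x_n-p\rangle+\alpha_n\sigma_n. \tag{4.4}$$

*Proof.* Write $a=\|z_n-p\|$, $r_i=\|z_n-v_{n,i}\|$ and $s_i=(a^2+kr_i^2)^{1/2}\le a+\sqrt k\,r_i$. By (4.2), $r_i\le a+s_i+\varepsilon_n$. Hence

$$r_i\le\frac{2\|z_n-p\|+\varepsilon_n}{1-\sqrt k}. \tag{4.5}$$

With $K=3/(1-\sqrt k)$ this gives $2s_i+\varepsilon_n\le2Ka+K^2\varepsilon_n$. Squaring (4.2), we obtain

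$$\|v_{n,i}-p\|^2\le(a+K\varepsilon_n)^2+kr_i^2.$$

By (2.2),

$$\|u_n-p\|^2\le(a+K\varepsilon_n)^2-\sum_{i=1}^m\beta_{n,i}(\beta_{n,0}-k)r_i^2.$$

The bracket in (4.1) tends to $1-\phi^2>0$. Together with (A5), this yields $c>0$ such that, for large $n$,

$$\|u_n-p\|^2\le\big(\|x_n-p\|+(K+1)\varepsilon_n\big)^2-3cD_n. \tag{4.6}$$

Next, $\|I-\alpha_nG\|^2\le1-2\alpha_n\hat\gamma+\alpha_n^2\|G\|^2$, so $\|I-\alpha_nG\|+\alpha_n\gamma\rho\le1-\alpha_n\mu/2$ for large $n$. From (4.6) and the identity

$$x_{n+1}-p=(I-\alpha_nG)(u_n-p)+\alpha_n\gamma(f(w_n)-f(p))-\alpha_n\Phi p$$

we get

$$\|x_{n+1}-p\|\le\Big(1-\frac{\alpha_n\mu}2\Big)\|x_n-p\|+(K+1)\varepsilon_n+\alpha_n\|\Phi p\|.$$

Since $\varepsilon_n/\alpha_n$ is bounded, $\{x_n\}$ is bounded by induction. So are $\{w_n\}$, $\{u_n\}$ and $g_n=Gu_n-\gamma f(w_n)$.

As $x_{n+1}=u_n-\alpha_ng_n$,

$$\|x_{n+1}-p\|^2=\|u_n-p\|^2-2\alpha_n\langle g_n,u_n-p\rangle+\alpha_n^2\|g_n\|^2. \tag{4.7}$$

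We have $\|w_n-x_n\|\le\varepsilon_n$ and $\|u_n-w_n\|\le(2+\lambda^*L)\sqrt{D_n}$. Thus, for some constant $M$,

$$|\langle g_n,u_n-p\rangle-\langle\Phi x_n,x_n-p\rangle|\le M\big(\sqrt{D_n}+\varepsilon_n\big).$$

Insert this and (4.6) into (4.7), and use $2M\alpha_n\sqrt{D_n}\le cD_n+M^2\alpha_n^2/c$. The remaining error is $O(\varepsilon_n+\alpha_n^2)=o(\alpha_n)$, which proves (4.4). □

Call $p\in\Omega$ *optimal* if it solves (1.3), or if $\Phi=\nabla J$ and $p$ minimizes $J$ on $\Omega$.

**Theorem 4.1.** *Assume (A1)–(A6), and let $p\in\Omega$ be optimal. In every run directed to $p$ we have $x_n\to p$ strongly and*

$$\min_{n\le j<2n}D_j=o(\eta_n). \tag{4.8}$$

*In particular, if $S_ip=\{p\}$ for all $i$ at this one point, every run converges strongly to $p$.*

*Proof.* If $p$ solves (1.3), put $h(x)=\langle\Phi p,x-p\rangle$. Otherwise put $h(x)=J(x)-J(p)$. In both cases $h$ is convex and continuous, bounded below on bounded sets, and nonnegative on $\Omega$. Strong monotonicity gives

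$$\langle\Phi x,x-p\rangle\ge h(x)+\frac\mu2\|x-p\|^2.$$

With $a_n=\|x_n-p\|^2$, inequality (4.4) implies, for large $n$,

$$a_{n+1}\le(1-\mu\alpha_n)a_n-cD_n+\alpha_n\kappa_n,\qquad\kappa_n=\sigma_n-2h(x_n)-\frac{cD_n}{\alpha_n}. \tag{4.9}$$

We claim that $\limsup\kappa_n\le0$. Suppose that $\kappa_n\ge\kappa>0$ along a subsequence. Along it, $D_n=O(\alpha_n)\to0$, and we may assume $x_n\rightharpoonup x$. Then $w_n\rightharpoonup x$, so $x\in\Omega$ by Lemma 4.2. Weak lower semicontinuity gives $\liminf h(x_n)\ge h(x)\ge0$ along the subsequence. This contradicts $\kappa_n\ge\kappa$.

Lemma 2.1 now gives $a_n\to0$. Summing (4.9), we find

$$c\sum_{j=n}^{2n-1}D_j\le a_n+\sup_{j\ge n}\max\{\kappa_j,0\}\sum_{j=n}^{2n-1}\alpha_j=o(n\eta_n),$$

which proves (4.8). The last assertion follows from Lemma 4.3. □

A directed run cannot be recognized without knowing $p$, and the other runs may approach other points or diverge. Our main theorem shows that Steps 2 and 3 still identify the right limit.

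**Theorem 4.2.** *Assume (A1)–(A8), and let $\{\xi_n\}$ be generated by Algorithm 1.*

*(i) If (1.3) has a solution $\hat x$, in particular if $\Omega$ is convex, then $\xi_n\to\hat x$ strongly.*

*(ii) If $\Phi=\nabla J$, then $\Omega^*=\operatorname{argmin}_\Omega J$ is nonempty, and every subsequence of $\{\xi_n\}$ has a further subsequence converging strongly to a point of $\Omega^*$. Hence $d(\xi_n,\Omega^*)\to0$ and $J(\xi_n)\to\min_\Omega J$. If the minimizer is unique, $\{\xi_n\}$ converges strongly to it.*

*Proof.* In case (i), let $p=\hat x$. In case (ii), $J$ is continuous and strongly convex and $\Omega$ is weakly sequentially closed, so $\Omega^*\neq\emptyset$; choose $p\in\Omega^*$. In both cases $p$ is optimal.

*Step 1: for large $n$ there are points $q_n\in Q_n$ with $q_n\to p$.*

Construct a run as follows. Take the default as $v_{n,i}$ whenever it satisfies (4.2). Otherwise take another member of the list that does, which is possible by Lemma 4.3. This run is directed to $p$. By Theorem 4.1, $w_n\to p$, and for large $n$ some $j\in[n,2n)$ has $D_j\le\eta_n$.

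It remains to show that, for large $n$, its first $2n-1$ iterations are those of a member of $\mathcal R_n$. Under (A8)(a) this is clear.

Assume (A8)(b), and let $\bar v_{n,i}$ be the default in $V_i(z_n,\varepsilon_n)$. By (4.1), $z_n\to p$. By (4.5),

$$\|z_n-\bar v_{n,i}\|\le\|z_n-v_{n,i}\|\to0,$$

so $\bar v_{n,i}\to p$. Since $p$ is isolated in $S_ip$, for large $n$ we have

$$\|\bar v_{n,i}-p\|=d(\bar v_{n,i},S_ip)\le\mathcal H(S_iz_n,S_ip).$$

By (4.3), the default then satisfies (4.2). So the run departs from the default only finitely often. As $b_n\to\infty$, it belongs to $\mathcal R_n$ for all large $n$.

*Step 2: $\{\xi_n\}$ is bounded.*

Let $q_n'\in Q_n$ maximize $\Psi(q_n,\cdot)$. The choice of $\xi_n$ gives $\Psi(\xi_n,q_n)\le\Psi(q_n,q_n')$. By (3.2),

$$\langle\Phi q_n,\xi_n-q_n\rangle+\frac\mu2\|\xi_n-q_n\|^2\le\Psi(q_n,q_n')\le\langle\Phi q_n,q_n-q_n'\rangle-\frac\mu2\|q_n-q_n'\|^2. \tag{4.10}$$

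The middle term is at least $\Psi(q_n,q_n)=0$. Hence $\|q_n-q_n'\|\le2\|\Phi q_n\|/\mu$, and $\{q_n'\}$ is bounded. Then (4.10) shows that $\{\xi_n\}$ is bounded too. Since $\eta_n\to0$, Lemma 4.2 places all weak cluster points of $\{q_n'\}$ and $\{\xi_n\}$ in $\Omega$.

*Step 3: proof of (i).*

We have $q_n\to\hat x$ and $\Phi q_n\to\Phi\hat x$. By (1.3) and Step 2,

$$\liminf_n\langle\Phi q_n,\xi_n-q_n\rangle\ge0,\qquad\limsup_n\langle\Phi q_n,q_n-q_n'\rangle\le0.$$

So (4.10) gives $\xi_n-q_n\to0$, and $\xi_n\to\hat x$.

*Step 4: proof of (ii).*

Here $\xi_n$ minimizes $J$ on $Q_n$, so $\limsup J(\xi_n)\le\lim J(q_n)=J(p)$. Every subsequence has a further subsequence $\xi_{n_l}\rightharpoonup x\in\Omega$. Weak lower semicontinuity gives $J(x)\le J(p)$, so $x\in\Omega^*$. Finally,

$$\frac\mu2\|\xi_{n_l}-x\|^2\le J(\xi_{n_l})-J(x)-\langle\Phi x,\xi_{n_l}-x\rangle,$$

and the upper limit of the right side is at most zero. □

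For finite-valued mappings, (A8)(b) permits any nondecreasing $b_n\to\infty$. One choice gives the following bound.

**Corollary 4.1.** *Assume (A1)–(A6) with $\alpha_n=1/(n+1)$, and suppose every $S_ix$ has at most $N$ points, where $N\ge2$. Take $V_i(z,\varepsilon)=S_iz$, and let $b_n$ be the largest integer with $N^{mb_n}\le\log(n+2)$. Then Theorem 4.2 applies, and the first $n$ stages use at most $2n\log(n+2)$ iterations of (1.2). In either case of that theorem, the squared residual at $\xi_n$ is at most $2/n$ for all large $n$.*

*Proof.* Assumptions (A7) and (A8)(b) hold. The sets $\mathcal R_n$ increase with $n$ and have at most $N^{mb_n}$ members. For large $n$ we have $\xi_n\in Q_n$, and $\eta_n\le2/n$. □

This count excludes the comparisons in Step 3 of Algorithm 1, which do not involve $A$, $P_C$ or $S_i$. The index from which the residual bound holds depends on the problem.

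**Theorem 4.3.** *Assume (A1)–(A8). For every $a_0\in H$ and $\theta>0$, the sequence $\{\zeta_n\}$ of Algorithm 2 converges strongly to a point $x^*\in\Omega$ with*

$$\|x^*-a_0\|\le d(a_0,\Omega)+3\theta.$$

*Proof.* By Theorem 4.2(ii), for every $a\in H$,

$$d(\xi_n(a),\Omega)\to0\qquad\text{and}\qquad d_n(a)\to d(a,\Omega). \tag{4.11}$$

We show by induction on $j$ that, at all sufficiently late stages, $a_j$ is defined and equals one fixed point $\bar a_j$ of $H$, with $d(\bar a_j,\Omega)\le2^{-j}\theta$ if $j\ge1$. For $j=0$ there is nothing to prove.

Assume the claim for $j$, and consider the tests made with $a_j=\bar a_j$. A pair that fails at one stage fails at all later stages, because the tests only accumulate.

Some pair never fails. Indeed, by (4.11), for large $l$ the point $a'=\xi_l(\bar a_j)$ satisfies

$$d(a',\Omega)<2^{-j-1}\theta,\qquad\|a'-\bar a_j\|<d(\bar a_j,\Omega)+2^{-j}\theta.$$

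Fix such an $l$. By (4.11) and the induction hypothesis, $(l,t)$ passes at every stage once $t$ is large enough.

Take the first pair that never fails. Its finitely many predecessors all fail eventually, so it is selected at all late stages. This defines $\bar a_{j+1}$. Letting $s\to\infty$ in its tests gives $d(\bar a_{j+1},\Omega)\le2^{-j-1}\theta$, which completes the induction. For $j=0$ it also gives $\|\bar a_1-a_0\|\le d(a_0,\Omega)+\theta$.

Fix $j\ge1$. For large $n$ the chain passes through $\bar a_j$, so

$$\|\zeta_n-\bar a_j\|\le\sum_{i\ge j}2^{1-i}\theta=2^{2-j}\theta.$$

Thus $\{\zeta_n\}$ is a Cauchy sequence. Its limit $x^*$ satisfies $d(x^*,\Omega)\le5\cdot2^{-j}\theta$ for every $j$, so $x^*\in\Omega$. Taking $j=1$ gives the stated bound. □

## 5. Applications

### 5.1. Common fixed points of multivalued nonexpansive mappings

**Theorem 5.1.** *Let $S_1,\dots,S_m:H\to CB(H)$ be nonexpansive with compact values and a common fixed point. Take $C=H$, $A=0$, $k=0$ and $b_n=2n$, and assume (A4)–(A6). Then Algorithm 2 converges strongly to a common fixed point. Moreover, for every $a$ in a residual subset of $H$, $\{\xi_n(a)\}$ converges strongly to the common fixed point nearest to $a$.*

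*Proof.* The mappings are $0$-demicontractive, and Lemma 2.3 gives demiclosedness. Apply Theorem 4.3, Theorem 4.2(ii) and Lemma 2.4. □

### 5.2. Convex minimization with disjunctive constraints

Let $\psi:H\to\mathbb R$ be convex with Lipschitz gradient. For each $i$, let $\Theta_i$ be a nonempty compact metric space. Let $K_{i,\vartheta}$, $\vartheta\in\Theta_i$, be nonempty closed convex sets such that $\vartheta\mapsto P_{K_{i,\vartheta}}x$ is continuous for every $x$. Finite families qualify, as do the translates of one convex set by a compact set of vectors. Put

$$\Gamma=\operatorname*{argmin}_C\psi\ \cap\ \bigcap_{i=1}^m\ \bigcup_{\vartheta\in\Theta_i}K_{i,\vartheta},\qquad S_ix=\{P_{K_{i,\vartheta}}x:\vartheta\in\Theta_i\}.$$

Here $S_ip=\{p\}$ only if $p$ lies in *every* $K_{i,\vartheta}$, so [5, Theorem 5.1] generally does not apply.

**Theorem 5.2.** *Suppose $\Gamma\ne\emptyset$. Take $A=\nabla\psi$, $k=0$ and $b_n=2n$, and assume (A4)–(A6). Then Algorithm 2 converges strongly to a point of $\Gamma$. If $a$ has a unique nearest point in $\Gamma$, then $\{\xi_n(a)\}$ converges strongly to it.*

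*Proof.* The operator $\nabla\psi$ is monotone, and $VI(C,\nabla\psi)=\operatorname{argmin}_C\psi$. Each $S_i$ has compact values, is nonexpansive because projections are, and satisfies $F(S_i)=\bigcup_\vartheta K_{i,\vartheta}$. So $\Omega=\Gamma$. Apply Lemma 2.3 and Theorems 4.2 and 4.3. □

## 6. Limiting Examples

In this section $m=1$, $S=S_1$ and $A=0$, and $C$ is known. A *method* is a deterministic rule which, at step $n$, chooses a test point $z_n$ and an approximation $\xi_n$ as arbitrary functions of the sets $Sz_1,\dots,Sz_{n-1}$. When their lists are computed from the evaluated sets, Algorithms 1 and 2 are methods in this sense, with the latest output repeated during each stage.

### 6.1. Compactness cannot be replaced by weak compactness

**Theorem 6.1.** *Let $H=\ell_2\times\mathbb R$, $C=\ell_2\times\{0\}$ and $\kappa\in(0,1)$. For every method there is $S:H\to CB(H)$ with convex values such that:*

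*(i) $\mathcal H(Sx,Sy)\le\kappa\|x-y\|$ for all $x,y$, $I-S$ is demiclosed at zero, and $\Omega=C\cap F(S)\ne\emptyset$;*

*(ii) $\{\xi_n\}$ does not converge weakly to a point of $\Omega$.*

*Proof.* Let $B$ be the closed ball of radius $2$ about $0$ in $\ell_2$. For a nonempty compact set $E\subset H$, put

$$g_E(x)=\kappa\min\{1,d((x,0),E)\},\qquad S_E(x,t)=B\times[g_E(x),1].$$

The function $g_E$ is $\kappa$-Lipschitz, and hence so is $S_E$. Since $E$ is compact, $g_E$ is weakly sequentially lower semicontinuous. If $(x_l,t_l)\rightharpoonup(x,t)$ and $d((x_l,t_l),S_E(x_l,t_l))\to0$, then $x\in B$ and $g_E(x)\le\liminf g_E(x_l)\le t\le1$. So $I-S_E$ is demiclosed at zero.

Fix a unit vector $e\in\ell_2$. We build a *positive chain* starting at $(e,1)$ and a *negative chain* starting at $(-e,1)$. Let $E_0$ consist of these two points.

At step $n$ the method chooses $z_n=(x_n,t_n)$ and $\xi_n$, and we answer with $S_{E_{n-1}}z_n$. We then extend the negative chain if $\langle\xi_n,(e,0)\rangle\ge0$, and the positive chain otherwise. To extend a chain with last point $(a,h)$, choose a unit vector $e'$ orthogonal to $e,a,x_1,\dots,x_n$, and append

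$$\Big(a+\frac{\sqrt3}2he',\ \frac h2\Big).$$

Let $E_n$ be $E_{n-1}$ together with this point. The new point has the same norm as $(a,h)$, the same inner product with $(e,0)$, and the same distance from each of $(x_1,0),\dots,(x_n,0)$. Its distance from $(a,h)$ is $h$.

An infinite chain therefore converges strongly to a point of $B\times\{0\}$. So the closure $E$ of $\bigcup_nE_n$ is compact. Also $d((x_n,0),E)=d((x_n,0),E_{n-1})$ for all $n$. Hence all our answers are those of $S=S_E$.

The set $\Omega=E\cap C$ consists of the limits of the infinite chains. At least one chain is infinite, so $\Omega\ne\emptyset$. If $\{\xi_n\}$ converged weakly to the limit of an infinite positive chain, then $\langle\xi_n,(e,0)\rangle\to1$. That chain would then be extended only finitely often, a contradiction. The same argument applies to the negative chain. □

The space in this example is separable. So searching through a dense sequence cannot replace the finite lists of Algorithm 1.

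### 6.2. The worst-case cost of removing the endpoint condition

Let $C=H=\ell_2$. Let $\mathcal S_N$ be the class of quasi-nonexpansive mappings $S$ such that every $Sx$ has at most $N$ points, $I-S$ is demiclosed at zero, and some fixed point has norm at most $2$. Let $T(N,\varepsilon)$ be the least $T$ for which some method achieves $d(\xi_{T+1},S\xi_{T+1})\le\varepsilon$ for all $S\in\mathcal S_N$.

**Theorem 6.2.** *For $N\ge2$ and $0<\varepsilon\le1/96$,*

$$192^{-2}N^{\lfloor(96\varepsilon)^{-2}\rfloor}-1\le T(N,\varepsilon)\le N^{\lceil32\varepsilon^{-2}\rceil}.$$

*The upper bound is achieved by following all runs of (1.2), with suitable parameters.*

*Proof. Upper bound.* Take $G=I$, $f=0$, $\delta=0$, $x_1=0$, $\alpha_n=1/(n+1)$ and $\beta_{n,0}=\beta_{n,1}=1/2$. Let $p\in F(S)$ with $\|p\|\le2$. Since $d(p,Sx)\le\|x-p\|$, some run has $\|v_{j,1}-p\|\le\|x_j-p\|$ for all $j$.

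Put $r_j=\|x_j-v_{j,1}\|$. By (2.2), $\|u_j-p\|^2\le\|x_j-p\|^2-r_j^2/4$. As $x_{j+1}=ju_j/(j+1)$, convexity gives

$$(j+1)\|x_{j+1}-p\|^2\le\|p\|^2+j\|x_j-p\|^2-\frac j4r_j^2.$$

Summing, we get $\sum_{j\le n}jr_j^2\le16(n+1)$, so $\min_{j\le n}r_j^2\le32/n$. All runs together contain at most $1+N+\dots+N^{n-1}\le N^n$ points $x_j$ with $j\le n$. For $n=\lceil32\varepsilon^{-2}\rceil$, evaluate $S$ at these points and output one with the least residual.

*Lower bound.* Put $s=2\varepsilon\le1/48$ and $\nu=\lfloor(48s)^{-2}\rfloor\ge1$. Choose orthonormal vectors $e_\tau$, indexed by the words $\tau$ of length at most $\nu$ over $\{1,\dots,N\}$, and write $x_\tau=\langle x,e_\tau\rangle$. Words of length $\nu$ are called *leaves*. For a leaf $\sigma$, put

$$p^\sigma=e_\sigma+3s\sum_{\tau\text{ a proper prefix of }\sigma}e_\tau,$$

where the empty word $\emptyset$ counts as a prefix. Then $\|p^\sigma-e_\sigma\|=3s\sqrt\nu\le1/16$ and $1\le\|p^\sigma\|\le17/16$.

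We define a mapping $S^0$, and specify which leaves a point *exposes*. If $\|x\|\ge1/4$, put $S^0x=\{0\}$. Such a point exposes $\sigma$ if $\|x\|\le3$ and $x_\sigma>1/64$.

If $\|x\|<1/4$, put $S^0x=x+s\Delta(x)$. Here $\Delta(x)$ is given by the first rule below that applies, with ties broken by a fixed order.

1. If $s<x_\tau<2s$ for some $\tau$, then $\Delta(x)=\{e_\tau,-e_\tau\}$.
2. If $x_\tau\le s$ for all $\tau$, then $\Delta(x)=\{e_\emptyset\}$.
3. Let $\tau$ be a longest word with $x_\tau\ge2s$. If $\tau$ is not a leaf, then $\Delta(x)=\{e_{\tau j}-e_\tau:1\le j\le N\}$.
4. If this $\tau$ is a leaf, then $\Delta(x)=\{-e_\tau\}$, and $x$ exposes $\tau$.

Each point exposes at most $9\cdot64^2=192^2$ leaves, and $d(x,S^0x)\ge s$ for all $x$. For a leaf $\sigma$, write $p=p^\sigma$ and define

$$S^\sigma x=\begin{cases}\{0,p\},&\text{if }x\text{ exposes }\sigma,\\ S^0x,&\text{otherwise.}\end{cases}$$

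We check that $S^\sigma\in\mathcal S_N$. The point $p$ exposes $\sigma$, so $S^\sigma p=\{0,p\}$. Every exposing point has norm at least $2s$, so

$$d(x,S^\sigma x)\ge\min\{s,\|x-p\|\}\qquad\forall x.$$

Hence $F(S^\sigma)=\{p\}$ and $I-S^\sigma$ is demiclosed at zero. It remains to prove

$$\mathcal H(S^0x,\{0,p\})\le\|x-p\|\quad\text{whenever }x\text{ does not expose }\sigma. \tag{6.1}$$

If $1/4\le\|x\|\le3$, then $2\langle x,p\rangle\le\|x\|/8+1/32\le\|x\|^2$. If $\|x\|>3$, then $2\langle x,p\rangle\le17\|x\|/8\le\|x\|^2$. In both cases $\|p\|\le\|x-p\|$, which is (6.1).

Now let $\|x\|<1/4$. Every $v\in S^0x$ satisfies $\|v\|<3/4\le\|x-p\|$. So we need only one $v\in S^0x$ with $\|v-p\|\le\|x-p\|$. Each $g\in\Delta(x)$ has $\|g\|^2\le2$, so it suffices to find $g\in\Delta(x)$ with $\langle g,p-x\rangle\ge s$.

- Under rule 1, $p_\tau$ is either $0$ or at least $3s$, so one of the two signs works.
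- Under rule 2, $p_\emptyset-x_\emptyset\ge2s$.
- Under rule 3, $x_\tau-x_{\tau j}\ge s$ for all $j$. If $\tau$ is a prefix of $\sigma$, choose $j$ so that $\tau j$ is one too, and then $p_{\tau j}\ge p_\tau$. Otherwise $p_{\tau j}=p_\tau=0$ for all $j$.
- Under rule 4, $\tau\ne\sigma$, so $p_\tau=0$, while $x_\tau\ge2s$.

This proves (6.1).

Finally, run any method for $T$ steps with answers taken from $S^0$. If $192^2(T+1)<N^\nu$, some leaf $\sigma$ is exposed by none of $z_1,\dots,z_T,\xi_{T+1}$. The method then behaves identically on $S^\sigma$, and $d(\xi_{T+1},S^\sigma\xi_{T+1})\ge s>\varepsilon$. □

Under the endpoint condition, any single run serves in the proof of the upper bound, so $\lceil32\varepsilon^{-2}\rceil$ evaluations suffice. Without it, $\varepsilon^{-2}$ moves into the exponent for every method. This is consistent with Corollary 4.1, whose bound begins at an index depending on $S$.

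## 7. Conclusion

For compact-valued mappings, the endpoint condition in [5, Theorem 4.1] can be removed by following finitely many runs of the iteration and comparing them. The limit is the solution of (1.3) whenever one exists, and a variant converges strongly to a common solution whenever $\Omega\ne\emptyset$. The hypotheses of [5] on the operator $A$ and on demiclosedness are retained. For deterministic methods that evaluate the mappings pointwise, the result does not extend to weakly compact convex values, and an exponential worst-case cost is unavoidable.
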